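# WHEN MICROBATCHING CHOOSES THE OBJECTIVE: SCHEDULERS AND THE CONTROL OF TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a loss recomputes shared statistics inside microbatches of size $b$, a random partition of a batch of size $B$ shifts the mean update by order $1/b-1/B$. We show that this effect is small only because the partition is random. We study a scheduler that assigns rows to equal microbatches and cannot change the rows, the rewards, the batch sequence or the optimizer. For reward normalization we prove a dichotomy. Either some parameter direction ranks all rollouts in the order of their rewards, or a scheduler with enough microbatches can make the mean update equal to any vector in a neighborhood of zero. In the second case every smooth objective, suitably scaled, is an exact effective objective, and SGD can be steered along any path. The required number of microbatches has worst-case order $\kappa^{-2}$, where $\kappa$ measures the failure of perfect ranking. It has no further dependence on the model size or on $b$. For centered Gaussian rewards we find the reachable updates exactly: two microbatches give full control when the reward–score correlation is below $1/(\pi-1)$. For general shared statistics, including batch normalization, two microbatches give a two-sided shift that does not decay with $b$, under an explicit nondegeneracy condition. Finally, a scheduler that departs from uniform shuffling by $\mathcal I$ nats shifts the update by at most order $1/b-1/B+\mathcal I/B$, and the last term is tight.

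## 1 INTRODUCTION

A training run is usually documented by its data, batch sequence, initialization and optimizer. The assignment of rows to microbatches is left to a systems component, which we call the *scheduler*. For an additive loss the scheduler has no effect on the update. Anonymous (2026) showed that this fails when the loss contains a statistic shared across rows. For a uniformly random partition, the mean update moves by order $1/b-1/B$, and training follows a slightly perturbed objective.

That law suggests that large microbatches make the partition harmless. Schedulers, however, look at the data: they sort by length, group by source and balance load. Section 3.1 gives 128 rows whose update is $+0.67$ with one global reward normalizer and $-0.5$ with two microbatches of 64. Both numbers stay the same if every row is copied a million times.

We therefore ask how much of the trained model the partition can determine. For reward normalization, it can determine all of it. The only obstruction is a parameter direction that ranks the rollouts perfectly. Without such a direction, and with enough microbatches, the scheduler can cancel the reward signal and substitute an objective of its own. In a softmax bandit with noisy binary rewards, it can train the policy to prefer the worst arm while using every sampled rollout exactly once with its true reward.

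The size of the effect depends on the freedom given to the scheduler.

| Scheduler | Effect on the mean update | Source |
|---|---|---|
| Uniform shuffle | order $1/b-1/B$ | Anonymous (2026) |
| Within $\mathcal I$ nats of uniform | at most order $1/b-1/B+\mathcal I/B$ | Theorem 5 |
| Exchanges only rows of equal binary reward | order $b^{-1/2}$ | Proposition 2 |
| Unrestricted, two microbatches | order $1$, with either sign | Theorems 1 and 3 |
| Unrestricted, order $\kappa^{-2}$ microbatches | replaces the objective | Theorem 2 |

**Related work.** Data-ordering attacks change which rows enter each optimizer step (Shumailov et al., 2021). We hold those rows fixed, which leaves no attack on an additive loss. Wu et al. (2023) prove that a fixed random partition distorts the optimum of a linear batch-normalized model, and Wu & Johnson (2021) document failures caused by non-i.i.d. batches. A sign reversal by grouping is Simpson's paradox (Simpson, 1951), and optimal grouping for one scalar payoff is studied in information design (Rayo & Segal, 2010; Kamenica & Gentzkow, 2011). Our problem asks for control of an entire parameter vector, along a trajectory, with a bounded number of equal groups. Appendix B gives a fuller comparison and credits the techniques we use.

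**Contributions.**

- **The partition can replace the objective.** We characterize when a scheduler controls reward-normalized training, determine the worst-case number of microbatches up to a constant, and solve the Gaussian case exactly.
- **Control extends to other losses and to trajectories.** General shared statistics admit two-sided shifts of constant size, and one-step control yields tracking of any path with high probability.
- **A scaling law for every scheduler.** The shift is bounded by the information used to choose the partition. Checking that the microbatch statistics look random does not restore the $1/b$ law.

## 2 Schedulers in Microbatched Training

### 2.1 A shared-state update and a scheduler

Fix parameters $\theta\in\mathbb R^p$ and a global batch of $B=Kb$ rows. A microbatch $S$ produces an update direction $g_S$, the negative gradient of its loss. For a partition $\Pi=(S_1,\dots,S_K)$ into sets of size $b$, write
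$$g_\Pi=\frac1K\sum_{k=1}^K g_{S_k},\qquad g^{\rm global}=g_{\{1,\dots,B\}}. \tag{1}$$
A scheduler is a possibly randomized rule that sees $\theta$ and the batch and returns $\Pi$. For a row array $f_i$, we write $\bar f_S$ for its mean over $S$ and $\bar f$ for its batch mean. Standard deviations $\mathrm{sd}_S$ use the denominator $|S|$.

Rows interact through a state $w_S\in\mathbb R^d$:
$$w_S=\frac1{|S|}\sum_{i\in S}\psi_i(w_S),\qquad g_S=\frac1{|S|}\sum_{i\in S}g_i(w_S). \tag{2}$$

**Assumption 1.** Each coordinate of $\psi_i(w)$ depends only on earlier coordinates of $w$. The maps $\psi_i,g_i$ and their first two derivatives are bounded by $C_0$.

The first condition says that the statistics are computed one after another, so $w_S$ is unique. The second is needed only near attainable states, since the maps can be cut off smoothly elsewhere. Assumption 1 is used in Theorems 1 and 5. Their constants $c,C>0$ depend only on $d$ and $C_0$.

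### 2.2 Examples

**Shared-statistic objectives.** Take the loss $|S|^{-1}\sum_{i\in S}\ell_i(\theta,a_S)$ with $a_S=\bar m_S(\theta)$. Equation 13 of Anonymous (2026) puts it in the form (2), with
$$w=(a,\lambda),\qquad \psi_i=(m_i,\nabla_a\ell_i),\qquad g_i=-\partial_\theta\ell_i-J_{m_i}^\top\lambda .$$
This covers smooth F1 and mean–volatility objectives. A network with smooth activations and any number of batch normalization layers (Ioffe & Szegedy, 2015), with stabilizer $\epsilon>0$, also has this form. Its state lists the forward moments and then the backward averages.

**Reward normalization.** Row $i$ has a reward $r_i\in[0,1]$ and a score vector $s_i\in\mathbb R^p$, such as $\nabla_\theta\log\pi_\theta$ of a rollout. The update is
$$g_S=\frac1{|S|}\sum_{i\in S}A_is_i,\qquad A_i=\frac{r_i-\bar r_S}{D_S},\qquad \mathrm{sd}_S(r)\le D_S\le1, \tag{3}$$
where $D_S>0$ is a symmetric function of the rewards in $S$. *Centering* is the case $D_S=1$. *Standardization* is the case $D_S=(\mathrm{sd}_S(r)^2+\epsilon)^{1/2}$ with $0<\epsilon\le3/4$.

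Equation 3 also describes squared-loss regression with a network $h_\theta$ whose output is centered in each microbatch. There $r_i$ is the rescaled residual and $s_i=\nabla h_\theta(x_i)$.

We now ask which updates a scheduler can produce.

## 3 How the Partition Chooses the Mean Update

### 3.1 Warm-up: a reversed gradient

Let $p=1$, and take equally many copies of the four rows
$$(r,s)=(0,1),\quad(\tfrac13,0),\quad(\tfrac23,3),\quad(1,2).$$
Ignoring $\epsilon$, global standardization gives the update $3/(2\sqrt5)\approx0.67$. Now put the first two types in one microbatch and the last two in the other. All advantages become $\pm1$, and each microbatch has update $-1/2$.

Normalization discards comparisons between microbatches and keeps comparisons within them. The scheduler therefore decides which comparisons the model learns from. We first show that this gives partial control for general shared statistics, and then determine when it gives full control.

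### 3.2 Two microbatches: a shift that does not decay

Let $w$ be the state of the global batch, and put
$$P_i=\nabla\psi_i(w),\qquad Q_i=\nabla g_i(w),\qquad \zeta_i=(I-\bar P)^{-1}\big(\psi_i(w)-w\big).$$
Thus $\zeta_i$ is the influence of row $i$ on the state, and $Q_i$ is the response of its update to the state. Write $[x,f]=B^{-1}\sum_ix_if_i$, and define
$$\mathcal X=\Big\{x\in[-1,1]^B:\sum_ix_i=0\Big\},\qquad \mathcal X_0=\{y\in\mathcal X:[y,\zeta]=0,\ [y,P]=0\}.$$
The *leverage* in a unit direction $v$ is
$$\Lambda(v)=\max_{x\in\mathcal X,\;y\in\mathcal X_0}v^\top[y,Q]\,[x,\zeta]. \tag{4}$$

The leverage vanishes only if, for every $j$, the array $i\mapsto v^\top Q_i\zeta_j$ is an affine function of $(\zeta_i,P_i)$. For centering with nonconstant rewards, this means that $\langle v,s_i\rangle$ is affine in $r_i$. Replicating all rows leaves $\Lambda(v)$ unchanged.

**Theorem 1 (Two-sided shift).** *Under Assumption 1, for every unit vector $v$ there are partitions $\Pi_+$ and $\Pi_-$ into two microbatches with*
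$$\pm\langle v,\,g_{\Pi_\pm}-g^{\rm global}\rangle\ \ge\ c\,\Lambda(v)^2-C/B. \tag{5}$$

The mechanism is the self-inclusion term of Anonymous (2026). That term is a product of two imbalances, one in the statistic and one in the rows' response to it. Under random assignment each has size $b^{-1/2}$. A scheduler can hold both at constant size and choose the sign of their product. Appendix C gives the proofs for this section.

### 3.3 From a shift to an arbitrary effective objective

Theorem 1 gives a range of updates around $g^{\rm global}$. Full control requires a range around zero. We now use the rule (3), with rows drawn independently from a law that may depend on $\theta$, as in on-policy training.

Let $F=\mathrm{Cov}(s)$, which is the Fisher matrix when $s$ is a policy score. All updates lie in the range of $F$, so we restrict to that space and take $F\succ0$. Let $\mathcal R_{K,b}$ be the set of mean updates $\mathbb E[g_\Pi]$ over all schedulers. For two independent rows, define
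$$\kappa=\min_{v^\top Fv=1}\ \mathbb E\Big[\big((r-r')\langle v,s-s'\rangle\big)_+\Big]. \tag{6}$$
We say that $v\ne0$ *ranks perfectly* if $(r-r')\langle v,s-s'\rangle\ge0$ almost surely. Replacing $v$ by $-v$ in (6) shows that $\kappa=0$ exactly when some direction ranks perfectly.

**Theorem 2 (Control dichotomy).** *Let $b$ be any even microbatch size.*

*(a) For every $v$, a scheduler that sorts two lists achieves*
$$\mathbb E\langle v,g_\Pi\rangle\ \ge\ \frac14\,\mathbb E\Big[\big((r-r')\langle v,s-s'\rangle\big)_+\Big]-3\sqrt{\frac{v^\top Fv}{K}} . \tag{7}$$
*Moreover,*
$$\Big\{F^{1/2}u:\ \|u\|<\frac\kappa4-\frac3{\sqrt K}\Big\}\ \subseteq\ \mathcal R_{K,b}\ \subseteq\ \{F^{1/2}u:\ \|u\|\le1\}. \tag{8}$$

*(b) If $v$ ranks perfectly, then almost surely $\langle v,g_\Pi\rangle\ge0$ for every partition. Hence $\mathcal R_{K,b}$ contains a neighborhood of zero for some $K$ if and only if $\kappa>0$.*

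*(c) For every $K\ge2$ there is a law with $\kappa\ge c/\sqrt K$ such that $0\notin\mathcal R_{K,b}$ for all large $b$. Here $c>0$ is an absolute constant.*

Suppose $K\ge(24/\kappa)^2$, and let $H$ be any differentiable function, scaled so that $\|F^{-1/2}\nabla H(\theta)\|<\kappa/8$. By (8), some scheduler has
$$\mathbb E[g_\Pi]=\nabla H(\theta). \tag{9}$$
There is no remainder, and the reward objective does not appear. The optimizer receives an unbiased stochastic gradient of $H$. Part (c) shows that the order $\kappa^{-2}$ cannot be improved.

The scheduler behind (7) pairs up the rows and keeps together the pairs whose reward comparison favors $v$. It then sorts pairs, and separately the remaining rows, by $\langle v,s\rangle$. The sorting makes all other comparisons nearly irrelevant to $v$. The cost is one directional derivative per row and $O(B\log B)$ further work.

### 3.4 Few microbatches: exact thresholds

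Theorem 2 assumes only a second moment of the scores, and its constant is conservative. With more regularity, very small $K$ suffices. In this subsection we use centering and allow unbounded rewards with $\mathrm{Var}(r)=1$. Let
$$g=\mathrm{Cov}(s,r),\qquad R=(g^\top F^{-1}g)^{1/2}.$$
Thus $g$ is the intended update, and $R$ is the largest correlation between the reward and a linear function of the score. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$q_K=K\sum_{k=1}^K\Big(\varphi\big(\Phi^{-1}(\tfrac{k-1}K)\big)-\varphi\big(\Phi^{-1}(\tfrac kK)\big)\Big)^2,\qquad \mathcal E(q)=\Big\{\big(1-\tfrac q2\big)g+\tfrac q2F^{1/2}u:\|u\|\le1\Big\}.$$

**Theorem 3 (Reachable ellipsoid).** *Fix $K$ and let $b\to\infty$.*

*(a) If $(r,s)$ is jointly Gaussian, then $\mathcal R_{K,b}$ converges to $\mathcal E(q_K)$ in Hausdorff distance. Zero is an interior point of the limit if and only if*
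$$R<\frac{q_K}{2-q_K}. \tag{10}$$

*(b) Let $K=2$ and allow any law. Suppose that $\min_{z\in\mathbb R}\mathbb E|X-z|\ge\sqrt{q\,\mathrm{Var}(X)}$ for every linear combination $X$ of $r$ and the coordinates of $s$. Then each interior point of $\mathcal E(q)$ belongs to $\mathcal R_{2,b}$ for all large $b$.*

Since $q_2=2/\pi$, the threshold in (10) is $1/(\pi-1)\approx0.47$ for two microbatches. It is about $0.76$ for four and $0.90$ for eight. In the Gaussian model, four large microbatches thus give full control whenever the score explains less than $57\%$ of the reward variance.

It remains to pass from a single step to a training run.

## 4 Steering the Training Path

### 4.1 From one step to a trajectory

Consider SGD, $\theta_{n+1}=\theta_n+\eta g_\Pi$, and a target sequence $\phi_0=\theta_0,\phi_1,\dots,\phi_N$. At step $n$, the scheduler pushes in the direction of $\phi_n-\theta_n$.

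**Theorem 4 (Path tracking).** *Suppose that, at every $\theta$ within distance $\delta$ of the target sequence, $\|g_\Pi\|\le G$ and every unit vector $v$ has a scheduler with $\mathbb E\langle v,g_\Pi\rangle\ge\gamma>0$. If $\|\phi_{n+1}-\phi_n\|\le\eta\gamma/2$ for all $n$, then*
$$\Pr\Big[\max_{n\le N}\|\theta_n-\phi_n\|\ge\delta\Big]\le(N+1)\exp\Big(-\frac{\gamma\delta}{16\eta G^2}\Big). \tag{11}$$

**Corollary 1 (Any destination).** *Use the rule (3), and fix a path of finite length from $\theta_0$. Suppose that, near the path, the scores are bounded and $F\succ0$ and $\kappa>0$ are continuous. Then there is $K_0$ such that, for all $K\ge K_0$ and all even $b$, a scheduler makes SGD follow the path to any fixed accuracy, with probability tending to one as $\eta\to0$.*

For example, consider a softmax policy on finitely many arms, with binary rewards and success probabilities in $(0,1)$. Work with logits that sum to zero. Either of two arms can beat the other, so no direction ranks perfectly and $\kappa>0$ everywhere. The scheduler can therefore reach any softmax policy, including one that puts $99\%$ of its mass on the worst arm. By (11), it can hold the policy there for a time exponential in $1/\eta$.

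Theorem 4 also applies to full-batch training under Assumption 1. If $\Lambda(v)\ge\Lambda_0>0$ for all unit $v$ and $B$ is large, Theorem 1 gives control wherever $\|g^{\rm global}\|\le c\Lambda_0^2/2$. This region does not shrink with $b$. A random partition, in contrast, moves a nondegenerate stationary point by $O(1/b)$ (Anonymous, 2026).

### 4.2 Steering without access to the model

With binary rewards, a scheduler can change the objective without computing any derivative. Choose a set $\mathcal U$ of successful rollouts and a set $\mathcal V$ of failed rollouts, both of positive probability. Taking rows in index order, form as many microbatches as possible with half their rows from each set, and let $m$ be their number. Sort the remaining rows by reward and cut them into microbatches.

**Proposition 1 (Model-free scheduler).** *Suppose that rollouts are on-policy and take finitely many values, with $s=\nabla\log\pi_\theta$ and $\|s\|\le G$. Let $D$ be the normalizer of a microbatch with $b/2$ successes. Then*
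$$\Big\|\,\mathbb E[g_\Pi]-\frac{\mathbb E[m]}{4DK}\,\nabla\log\frac{\Pr_\theta(\mathcal U)}{\Pr_\theta(\mathcal V)}\Big\|\le\frac GK . \tag{12}$$

Up to this error, only the successes in $\mathcal U$ are reinforced and only the failures in $\mathcal V$ are penalized. Appendix D proves the results of this section. We turn next to restrictions that remove the scheduler's power.

## 5 Gradient Accumulation with Restricted Schedulers

### 5.1 The scaling law for an arbitrary scheduler

Fix the batch. Let $\mathcal I$ be the Kullback–Leibler divergence of the law of $\Pi$ from the uniform law on ordered partitions.

**Theorem 5 (Scheduler scaling).** *Under Assumption 1, every scheduler satisfies*
$$\mathbb E\|g_\Pi-g^{\rm global}\|\le C\Big(\frac1b-\frac1B+\frac{\mathcal I}B\Big). \tag{13}$$
*Conversely, let $K=2$, let $v$ be a unit vector, and let $0\le\mathcal I\le B\log2$. Some scheduler with divergence at most $\mathcal I$ has*
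$$\mathbb E\langle v,g_\Pi-g^{\rm global}\rangle\ge\frac{c\Lambda(v)^2\,\mathcal I-C}{B}.$$

The right side of (13) equals $C(K-1+\mathcal I)/B$, so one nat of choice counts as much as one more microbatch. Selecting the best of $M$ independent shuffles has $\mathcal I\le\log M$ and remains nearly harmless. A deterministic sort has $\mathcal I$ of order $B\log K$, and the bound then gives no protection.

### 5.2 Honest statistics are not enough

One might try to audit a run by checking that its microbatch statistics look random. Call a scheduler *reward-preserving* if it draws a uniform partition and then only permutes rows of equal reward. Every microbatch then has exactly the rewards, mean and scale that the uniform shuffle gave it.

**Proposition 2 (Square-root law).** *Let rows be i.i.d., with binary rewards and success probability $\pi_0\in(0,1)$. Use centering or standardization, and put $t=\langle v,s\rangle$. For $K\ge2$ and large $b$, the largest increase of $\mathbb E\langle v,g_\Pi\rangle$ that a reward-preserving scheduler achieves over the uniform shuffle lies between*
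$$\frac{c\,\mathbb E\big[\,|t-t'|\ \big|\ r=r'=1\big]}{\sqrt b}\qquad\text{and}\qquad\frac{C\sqrt{v^\top Fv}}{\sqrt b}.$$
*The constants depend only on $\pi_0$ and $\epsilon$.*

A scheduler whose logged statistics are exactly those of a uniform shuffle can thus exceed the $1/b$ law by a factor of order $\sqrt b$. Appendix E proves both results.

## 6 DISCUSSION

The size of a statistic's scope does not determine the training rule. At fixed data, batch size and scope size, the rule that assigns rows to scopes can select the objective and the final model. A record of a training run should therefore include that rule.

There are two remedies. The statistic can be computed globally while the backward pass is chunked (Gao et al., 2021; Anonymous, 2026), which makes all partitions equivalent. Alternatively, the partition can be drawn uniformly from randomness that the scheduler does not control, and Theorem 5 then applies with $\mathcal I=0$. Enlarging the microbatches and monitoring their statistics are both insufficient. Our results do not concern normalization groups that are fixed before scheduling, such as the per-prompt groups of Shao et al. (2024).

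The results have limits. We prove full control for the rule (3), and only local control for general shared statistics. A model that can rank its rollouts perfectly has $\kappa=0$, as may happen on a small frozen buffer, although (7) still applies in each direction. Equation 9 does not involve the optimizer, but path tracking is proved only for plain SGD. We report no experiments. Measuring $\kappa$ and $R$ for language models, and measuring the drift caused by existing length-based schedulers, are natural next steps.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $B,\ K,\ b$ | batch size, number of microbatches, microbatch size |
| $\Pi,\ g_\Pi$ | partition and its accumulated update |
| $\zeta_i,\ P_i,\ Q_i$ | influence of row $i$; derivatives of $\psi_i$ and $g_i$ at the global state |
| $\Lambda(v)$ | leverage, Equation 4 |
| $r_i,\ s_i,\ A_i,\ F$ | reward, score, advantage, score covariance |
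| $\kappa,\ \mathcal R_{K,b}$ | failure of perfect ranking, Equation 6; reachable mean updates |
| $\mathcal I$ | divergence of the scheduler from uniform shuffling |

## B RELATED WORK ON GROUPING AND THE CONTROL OF TRAINING

| Work | What is varied | Main conclusion |
|---|---|---|
| Anonymous (2026) | size of random microbatches | shift of order $1/b-1/B$ |
| Wu et al. (2023) | fixed or refreshed random partition | distorted optima of linear models |
| Shumailov et al. (2021) | composition and order of optimizer batches | poisoning through data order |
| Nguyen & Nguyen (2026) | inputs that share a test-time statistic | targeted test-time attacks |
| **This paper** | **only the partition within each batch** | **arbitrary objective and trajectory** |

For centering, a single direction, and unlimited groups of arbitrary mass, the scheduler's problem is the covariance problem of Rayo & Segal (2010) and Kramkov & Xu (2022), in which monotone sets play the central role. Tamura (2018) treats Gaussian problems with quadratic payoffs. Separating some units and pairing others is a known pattern in gerrymandering (Kolotilin & Wolitzky, 2023). Theorem 2 adds data-dependent scale normalization, a tight bound for $K$ equal groups that is uniform in $b$, and control of all $p$ coordinates with no further cost in $p$.

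The feedback rule of Theorem 4 follows Blackwell (1956), and its tail bound uses the drift method of Hajek (1982). Liu et al. (2017) steer SGD in a similar way by selecting examples. The rounding in Theorem 1 is the linear-algebraic method of discrepancy theory (Beck & Fiala, 1981). The change of measure in Theorem 5 is the one used by Russo & Zou (2016).

## C Proofs for Section 3

**Lemma 1 (Expansion for any partition).** *Under Assumption 1,*
$$g_\Pi-g^{\rm global}=\frac1K\sum_k(\bar Q_{S_k}-\bar Q)\,\bar\zeta_{S_k}+O\Big(\frac1K\sum_k\|\bar\zeta_{S_k}\|\big(\|\bar\zeta_{S_k}\|+\|\bar P_{S_k}-\bar P\|\big)\Big). \tag{14}$$

*Proof.* Put $\xi_i=\psi_i(w)-w$, so that $\bar\xi=\bar\zeta=0$. The matrix $I-\bar P$ is unit triangular with bounded entries, so it and its inverse are bounded.

Let $\Delta=w_S-w$. By (2), coordinate $l$ satisfies
$$|\Delta_l|\le\|\bar\xi_S\|+C_0\|(\Delta_1,\dots,\Delta_{l-1})\|.$$
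Induction on $l$ gives $\|\Delta\|\le C\|\bar\zeta_S\|$. Taylor's theorem gives $\Delta=\bar\xi_S+\bar P_S\Delta+O(\|\Delta\|^2)$, and hence
$$\Delta=\bar\zeta_S+O\big(\|\bar\zeta_S\|\,\|\bar P_S-\bar P\|+\|\bar\zeta_S\|^2\big).$$
Similarly,
$$g_S=\frac1b\sum_{i\in S}g_i(w)+\bar Q_S\Delta+O(\|\Delta\|^2).$$
Average over the partition. The first terms average to $g^{\rm global}$. Since $\sum_k\bar\zeta_{S_k}=0$, we may subtract $\bar Q$ in the second terms. ∎

**Theorem 1.** Let $x,y$ attain (4). For $0\le\alpha\le1/2$, put $z=\alpha x+y/2\in\mathcal X$.

Consider the polytope of $z'\in\mathcal X$ that satisfy $[z',f]=[z,f]$ for each scalar entry $f$ of $\zeta$, $P$ and $v^\top Q$. It is defined by at most $(d+1)^2$ equations, so a vertex has at most $(d+1)^2$ coordinates in $(-1,1)$. All coordinates sum to zero and $B$ is even, so the sum of these fractional coordinates is an integer with the same parity as their number. We can therefore round them to signs with the same sum. This gives a balanced $\sigma\in\{\pm1\}^B$ with $[\sigma,f]=[z,f]+O(1/B)$ for each such $f$.

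Use the microbatches $S_\pm=\{i:\sigma_i=\pm1\}$. They satisfy $\bar f_{S_\pm}-\bar f=\pm[\sigma,f]$ for every array $f$. Since $y\in\mathcal X_0$,
$$[\sigma,\zeta]=\alpha[x,\zeta]+O(1/B),\qquad[\sigma,P]=O(\alpha+1/B),\qquad v^\top[\sigma,Q]=\tfrac12v^\top[y,Q]+O(\alpha+1/B).$$
Lemma 1 now gives
$$\langle v,g_\Pi-g^{\rm global}\rangle\ge\tfrac12\alpha\Lambda(v)-C\alpha^2-C/B .$$
Take $\alpha$ to be a small constant multiple of $\Lambda(v)$, which is allowed because $\Lambda(v)\le C$. This yields $\Pi_+$. Replacing $y$ by $-y$ shows that $\Lambda(-v)=\Lambda(v)$, which yields $\Pi_-$. ∎

**Lemma 2 (Pair and sort).** *Let $b$ be even, and use the advantages (3). Given real numbers $t_1,\dots,t_B$, put $\tau^2=B^{-1}\sum_it_i^2$. There is a partition with*
$$\frac1B\sum_iA_it_i\ \ge\ \frac1{2B}\sum_{j=1}^{B/2}\big((r_{2j-1}-r_{2j})(t_{2j-1}-t_{2j})\big)_+-\frac{3\tau}{\sqrt K}. \tag{15}$$

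*Proof.* Call the pair $\{2j-1,2j\}$ favorable if its product in (15) is positive. Discard fewer than $b/2$ favorable pairs so that the number kept is a multiple of $b/2$. The discarded pairs contain fewer than $b$ rows, and reward differences are at most one. By Cauchy–Schwarz, their contribution to the first term on the right of (15) is at most
$$\frac{\sqrt{bB}\,\tau}{2B}=\frac{\tau}{2\sqrt K}.$$

Give each row a key $u_i$. For a row in a kept pair, $u_i$ is the mean of $t$ over the pair. For any other row, $u_i=t_i$. Then $\sum_iu_i^2\le B\tau^2$. Sort the kept pairs by key and cut the list into microbatches of $b/2$ pairs. Sort the other rows by key and cut that list into microbatches of $b$ rows.

A kept pair $\{i,j\}$ in microbatch $S$ satisfies
$$A_i(t_i-u_i)+A_j(t_j-u_j)=\frac{(r_i-r_j)(t_i-t_j)}{2D_S}\ge\frac{(r_i-r_j)(t_i-t_j)}2 .$$
All other rows have $t_i=u_i$. In each microbatch the advantages have mean zero and mean square at most one, so
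$$\frac1B\sum_iA_iu_i\ge-\frac1K\sum_k\mathrm{sd}_{S_k}(u).$$

It remains to bound this last sum. Consider one list, with microbatches $1,\dots,n$ in increasing order and $n\ge2$. The key ranges of microbatches $2,\dots,n-1$ have total length at most $\bar u_n-\bar u_1$. A standard deviation is at most half the range. Hence
$$\sum_{k\le n}\mathrm{sd}_k(u)\le\mathrm{sd}_1(u)+\mathrm{sd}_n(u)+\tfrac12|\bar u_1|+\tfrac12|\bar u_n|\le\Big(\frac5{2b}\sum_{i\in\text{list}}u_i^2\Big)^{1/2},$$
by Cauchy–Schwarz. The final bound also holds for $n\le1$. Adding the two lists gives $\sum_k\mathrm{sd}_{S_k}(u)\le\sqrt{5K}\,\tau$. Since $\sqrt5+1/2<3$, the lemma follows. ∎

**Theorem 2(a).** Advantages sum to zero in each microbatch, so we may assume $\mathbb Es=0$. Apply Lemma 2 with $t_i=\langle v,s_i\rangle$ and take expectations. Since $\mathbb E\tau\le\sqrt{v^\top Fv}$, this gives (7).

Mixtures of schedulers are schedulers, so $\mathcal R_{K,b}$ is convex. By (6) and (7), its support function is at least $(\kappa/4-3/\sqrt K)\sqrt{v^\top Fv}$. When this coefficient is positive, the closure of $\mathcal R_{K,b}$ contains the corresponding closed ellipsoid. A convex subset of $\mathbb R^p$ contains the interior of its closure, which proves the first inclusion in (8). The second follows from $\langle v,g_\Pi\rangle\le\tau$.

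**Theorem 2(b).** For every microbatch,
$$\langle v,g_S\rangle=\frac1{2b^2D_S}\sum_{i,j\in S}(r_i-r_j)\langle v,s_i-s_j\rangle .$$
If $v$ ranks perfectly, then almost surely every term is nonnegative. The equivalence follows from this and (8).

**Theorem 2(c).** Let $p=1$, $\alpha=1/(2K)$ and $\beta=\sqrt\alpha/16$. With probability $\alpha$ a row is *special*, with $(r,s)=(1,-\alpha^{-1/2})$. Otherwise $r$ is uniform on $\{0,1/2\}$ and $s$ is independently uniform on $\{\pm\beta\}$. Centering $s$ changes no update and makes it the score of an exponential family.

We have $F\le2$. For either sign of $v=\pm1$, pairs of ordinary rows contribute $(1-\alpha)^2\beta/8$ to the expectation in (6). Thus $\kappa\ge c/\sqrt K$.

Let $n_*$ be the number of special rows, so that $\mathbb En_*=b/2$. Special rows always have nonnegative advantage. If $n_*\le3b/4$, every microbatch has mean reward at most $7/8$, and each special row has advantage at least $1/8$. Ordinary rows contribute at most $\beta$ to $g_\Pi$. Every scheduler therefore satisfies
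$$\mathbb E[g_\Pi]\le\beta-\frac1{8\sqrt\alpha}\,\mathbb E\Big[\frac{n_*}B\,\mathbf 1\{n_*\le3b/4\}\Big].$$
As $b\to\infty$, the right side tends to $\beta-\sqrt\alpha/8=-\beta<0$. ∎

**Theorem 3(a).** The support function of $\mathcal R_{K,b}$ is $h_b(v)=\mathbb E\max_\Pi\langle v,g_\Pi\rangle$. Center $r$ and $s$, take $v^\top Fv=1$, and put $t=\langle v,s\rangle$ and $\varrho=\langle v,g\rangle$. For centering,
$$\langle v,g_\Pi\rangle=\overline{rt}-\frac1K\sum_k\bar r_{S_k}\bar t_{S_k}. \tag{16}$$
Let $c_\pm=\sqrt{(1\pm\varrho)/2}$. Write $r=c_+X+c_-Y$ and $t=c_+X-c_-Y$, with $X,Y$ independent standard normal variables. Then
$$\langle v,g_\Pi\rangle=\overline{rt}-\frac{c_+^2}K\sum_k\bar X_{S_k}^2+\frac{c_-^2}K\sum_k\bar Y_{S_k}^2 .$$

Sorting by $Y$ maximizes the last sum. Indeed, if $\bar Y_{S_k}\ge\bar Y_{S_l}$ and some row of $S_k$ has smaller $Y$ than some row of $S_l$, then exchanging the two rows increases the sum. The empirical quantile function of $Y$ converges to $\Phi^{-1}$ in mean square, so the sorted value of $K^{-1}\sum_k\bar Y_{S_k}^2$ has expectation tending to $q_K$.

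The middle term is never positive. Under the sorted partition, which is independent of $X$, its expectation is $-c_+^2/b$. Therefore
$$h_b(v)\to\varrho+(1-\varrho)\,q_K/2,$$
which is the support function of $\mathcal E(q_K)$. Pointwise convergence of finite support functions is uniform on the unit sphere, and this gives Hausdorff convergence. Zero is interior to $\mathcal E(q_K)$ exactly when $(1-q_K/2)R<q_K/2$, which is (10).

**Theorem 3(b).** Keep $t$, $\varrho$ and $c_-$ as above. Consider the points $(\mathbb E[fr],\mathbb E[ft])$, where $f$ ranges over functions of a row with $|f|\le1$ and $\mathbb Ef=0$. They form a compact convex set. By $L^1$–$L^\infty$ duality, its support function at $(a_1,a_2)$ is $\min_z\mathbb E|a_1r+a_2t-z|$.

By hypothesis, this set contains $\sqrt q$ times the covariance ellipse of $(r,t)$. In particular it contains $\sqrt q\,(c_-,-c_-)$. Let $f$ attain this point.

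Send each row to the first microbatch with probability $(1+f)/2$, and then move $O_p(\sqrt B)$ rows to equalize the sizes. By Cauchy–Schwarz, these moves change the means by $o_p(1)$. The two microbatch means of $(r,t)$ therefore converge in probability to $\pm\sqrt q\,(c_-,-c_-)$. Hence (16) converges in probability to $\varrho+(1-\varrho)q/2$. Its absolute value is at most $\overline{r^2}+\overline{t^2}$, which is uniformly integrable, so its mean converges too.

Thus $\liminf_b h_b$ dominates the support function of $\mathcal E(q)$. The functions $h_b$ are uniformly Lipschitz, since $|h_b(v)|\le\sqrt{v^\top Fv}$. The bound is therefore uniform on the unit sphere, and the claim follows by convexity. ∎

## D Proofs for Section 4

**Theorem 4.** Let $e_n=\theta_n-\phi_n$ and $Z_n=e_{n+1}-e_n$. We work up to the first time that $\|e_n\|\ge\delta$, and write $\mathbb E_n$ for expectation given the past. Since $\gamma\le G$, we have $\|Z_n\|\le2\eta G$. For $e_n\ne0$, the scheduler for $v=-e_n/\|e_n\|$ gives
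$$\mathbb E_n\langle e_n,Z_n\rangle\le-\tfrac12\eta\gamma\|e_n\|.$$

Put $\Delta_n=\|e_{n+1}\|-\|e_n\|$ and $\chi=\gamma/(16\eta G^2)$, so that $|\chi\Delta_n|\le1/8$. First suppose that $\|e_n\|\ge8\eta G^2/\gamma$. The inequality
$$\|e+Z\|\le\|e\|+\frac{\langle e,Z\rangle}{\|e\|}+\frac{\|Z\|^2}{2\|e\|}$$
gives $\mathbb E_n\Delta_n\le-\eta\gamma/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_n\exp(\chi\Delta_n)\le1-\chi\eta\gamma/4+4\chi^2\eta^2G^2=1 .$$
If instead $\|e_n\|<8\eta G^2/\gamma$, then $\exp(\chi\|e_{n+1}\|)\le\exp(5/8)<2$.

In both cases $W_n=\exp(\chi\|e_n\|)\ge1$ satisfies $\mathbb E_nW_{n+1}\le W_n+1$. Since $W_0=1$, the stopped process has mean at most $N+1$ at time $N$. Markov's inequality gives (11). ∎

**Corollary 1.** By compactness, there is a tube around the path on which $\kappa\ge\kappa_0>0$, $F\succeq\mu I$ for some $\mu>0$, and $\|s\|\le G$. Since advantages have mean square at most one, $\|g_\Pi\|\le G$ there. For $K\ge K_0=(24/\kappa_0)^2$, Equation 7 gives the hypothesis of Theorem 4 with $\gamma=\kappa_0\sqrt\mu/8$. The path can be traversed in $N=O(1/\eta)$ steps of length at most $\eta\gamma/2$. The right side of (11) then tends to zero with $\eta$. ∎

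**Proposition 1.** Condition on which rows belong to $\mathcal U$ and to $\mathcal V$. Each of the $m$ constructed microbatches has advantages $\pm1/(2D)$, so its conditional mean update is
$$\frac{\mathbb E[s\mid\mathcal U]-\mathbb E[s\mid\mathcal V]}{4D}.$$
The score identity gives $\mathbb E[s\mid\mathcal U]=\nabla\log\Pr_\theta(\mathcal U)$, and likewise for $\mathcal V$. After sorting by reward, at most one of the remaining microbatches has nonconstant rewards. It contributes at most $G/K$ in norm, and the others contribute zero. ∎

## E Proofs for Section 5

**Theorem 5.** Let $f_i=(\zeta_i,\,P_i-\bar P,\,Q_i-\bar Q)$, regarded as a Euclidean vector. Then $\bar f=0$ and $\|f_i\|\le C$. Lemma 1 gives
$$\|g_\Pi-g^{\rm global}\|\le\frac CK\sum_k\|\bar f_{S_k}\|^2 .$$
Put $Z_k=\bar f_{S_k}-\bar f_{S_k\cup\dots\cup S_K}$. The recursion for a centered sum of squares gives
$$\sum_{k=1}^K\|\bar f_{S_k}\|^2=\sum_{k=1}^{K-1}\frac{K-k+1}{K-k}\|Z_k\|^2\le2\sum_{k<K}\|Z_k\|^2 .$$
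Hence $\|g_\Pi-g^{\rm global}\|\le CX/B$, where $X=b\sum_{k<K}\|Z_k\|^2$.

Under the uniform law, condition on $S_1,\dots,S_{k-1}$. Then $S_k$ is a uniform sample of the remaining rows, so $\mathbb E\|bZ_k\|^2\le Cb$. Exchanging one sampled row changes $\|bZ_k\|$ by at most $C$. Revealing the $b$ draws one at a time therefore gives a martingale with bounded increments. By Azuma's inequality,
$$\Pr\big[\sqrt b\,\|Z_k\|\ge C+x\big]\le\exp(-cx^2)\qquad(x\ge0).$$
For a small enough constant $c_1>0$, the conditional mean of $\exp(c_1b\|Z_k\|^2)$ is thus at most $e$. Iterating over $k$ gives $\mathbb E_{\rm unif}\exp(c_1X)\le e^{K-1}$. The Donsker–Varadhan inequality now gives
$$c_1\,\mathbb EX\le\mathcal I+\log\mathbb E_{\rm unif}\exp(c_1X)\le\mathcal I+K-1,$$
which proves (13).

For the converse, use the partition $\Pi_+$ of Theorem 1 with probability $\alpha=\mathcal I/(B\log2)$, and a uniform partition otherwise. There are at most $2^B$ ordered bisections, so by convexity the divergence is at most $\alpha B\log2=\mathcal I$. Equation 5 bounds the first component of the mixture, and (13) with zero divergence bounds the second. The mean shift in direction $v$ is at least $\alpha c\Lambda(v)^2-C/B$. ∎

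**Proposition 2.** In a microbatch with success fraction $x$, a success has advantage $a(x)=1-x$ under centering and $a(x)=(1-x)/\sqrt{x(1-x)+\epsilon}$ under standardization. In the second case
$$a'(x)=-\frac{(1-x)/2+\epsilon}{(x(1-x)+\epsilon)^{3/2}} .$$
In both cases $|a'|$ is bounded away from zero on $[0,1]$. The advantages of successes and of failures are both Lipschitz in $x$.

*Lower bound.* Form $\lfloor K/2\rfloor$ disjoint pairs of microbatches. In a pair with success fractions $x,x'$, match $b\min(x,x')$ successes across the two microbatches in index order. Within each matched couple, send the row with larger $t$ to the microbatch with larger advantage. Given the rewards, the expected gain per couple is
$$\frac{|a(x)-a(x')|}{2B}\;\mathbb E\big[\,|t-t'|\ \big|\ r=r'=1\big].$$
By the central limit theorem, $\mathbb E[\min(x,x')\,|x-x'|]\ge c/\sqrt b$ for large $b$. Summing over couples and using $\lfloor K/2\rfloor\ge K/3$ gives the lower bound.

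*Upper bound.* Center $t$. Let $A_i^*$ be the advantage that reward $r_i$ would receive at success fraction $\pi_0$. Under the uniform shuffle, the Lipschitz property gives
$$\mathbb E\Big[\frac1B\sum_i(A_i-A_i^*)^2\Big]\le\frac Cb .$$
Permuting rows of equal reward does not change this sum. By Cauchy–Schwarz, the mean of $\langle v,g_\Pi\rangle$ is within $C\sqrt{v^\top Fv/b}$ of $\mathbb E[A^*t]$, both before and after the permutation. ∎
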